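# The Price of Jitter: Response Time Analysis meets k-SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Deppert and Jansen compute worst-case response times of fixed-priority tasks with release jitter by solving mixing set problems. Their method takes polynomial time for harmonic periods, and pseudo-polynomial time for arbitrary periods if the total utilization is at most one. We prove two limits on further progress.

First, for every fixed $k\ge2$, response time computation with $k$ distinct periods is equivalent to $k$-SUM, up to factors polylogarithmic in the input numbers. So are the mixing set problem with $k$ distinct capacities and constrained-deadline EDF feasibility with $k$ distinct periods. All three problems can therefore be solved in time $n^{\lceil k/2\rceil}$, up to such factors, and none is fixed-parameter tractable in $k$ unless FPT = W[1]. For response times, jitters of an arbitrarily small fixed fraction of the periods suffice for hardness. Without jitter, near-linear time is enough for every fixed $k$.

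Second, if the total utilization is at most one, a plain scan finds the response time in time $O(np_{\max}^2)$. We show that time $p_{\max}^{2-\varepsilon}n^{O(1)}$ is impossible for tasks with jitter unless the Strong Exponential Time Hypothesis fails. The same lower bound holds for EDF feasibility at utilization at most $1-1/p_{\max}$.

## 1 Introduction

We study the cost of exact response time analysis for sporadic tasks with release jitter on one preemptive processor.

**Model.** A task system consists of tasks $\tau_1,\dots,\tau_n$ in order of decreasing priority. Task $\tau_i$ has an execution time $c_i$, a relative deadline $d_i$, a period $p_i$ and a release jitter $\eta_i$. These are integers with $1\le c_i\le d_i\le p_i$ and $0\le\eta_i\le d_i-c_i$. Deadlines are *implicit* if $d_i=p_i$ for all $i$. Priorities are *rate monotonic* (RM) if $p_1\le\dots\le p_n$. Periods are *harmonic* if they are totally ordered by divisibility.

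We write $U=\sum_{i<n}c_i/p_i$ and assume $U<1$. The *total utilization* is $U+c_n/p_n$.

**Response Time Analysis and Schedulability Testing.** *Response time computation* (RTC) asks for
$$
r_n=\min\{t\in\mathbb Z_{\ge0}\mid t\ge c_n+W(t)\},\qquad W(t)=\sum_{i<n}c_i\Big\lceil\frac{t+\eta_i}{p_i}\Big\rceil .
$$
Define $r_j$ in the same way from $\tau_1,\dots,\tau_j$. The system is schedulable exactly if $r_j\le d_j-\eta_j$ for all $j$ [3].

We also consider earliest-deadline-first (EDF) scheduling of jitter-free tasks. By [6], such a system is *EDF feasible* exactly if
$$
\operatorname{dbf}(t):=\sum_{i}c_i\Big(\Big\lfloor\frac{t-d_i}{p_i}\Big\rfloor+1\Big)\le t\qquad\text{for all }t\in\mathbb Z_{\ge0}.
$$

**Mixing Set.** Given integer capacities $a_i\ge1$, right-hand sides $b_i$ and weights $w_0,w_i\ge0$, Mixing Set minimizes $w_0s+\sum_iw_ix_i$ subject to $s+a_ix_i\ge b_i$, $s\in\mathbb Z_{\ge0}$ and $x\in\mathbb Z^n$. Eliminating $x$ leaves the function
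$$
f(s)=w_0s+\sum_{i\le n}w_i\Big\lceil\frac{b_i-s}{a_i}\Big\rceil. \tag{1}
$$

**$k$-SUM and SETH.** Given $k$ sets of at most $n$ integers each, $k$-SUM asks whether one can choose a number from each set so that the sum is zero. Meet-in-the-middle takes time $O(n^{\lceil k/2\rceil}\log n)$. The problem is W[1]-hard in $k$ [1, 10], and time $n^{o(k)}$ for numbers of $O(k\log n)$ bits would refute the Exponential Time Hypothesis (ETH) [21].

The Strong Exponential Time Hypothesis (SETH) [18] says that no $\varepsilon>0$ admits time $O(2^{(1-\varepsilon)N})$ for satisfiability of CNF formulas with $N$ variables and every fixed clause width.

**Related Work.** Eisenbrand and Rothvoß proved that RTC [12] and Mixing Set [13] are NP-hard. Ekberg and Yi proved hardness of fixed-priority schedulability [16] and of EDF feasibility, both in the strong sense [14] and under bounded utilization [15]. With jitter, RM schedulability is NP-hard under every positive utilization bound [9]. These results do not determine the running time for a fixed number of periods, or the best pseudo-polynomial exponent.

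Our starting point is the work of Deppert and Jansen [8]. They reduce RTC to Mixing Set and obtain time $O(n^2\log p_{\max})$ for harmonic periods. For arbitrary periods and total utilization at most one they obtain $O(Sn\log p_{\max})$, where
$$S<\frac{\sum_{i<n}c_i}{1-U}\le p_{\max}^2,$$
and they show that $r_n\le2p_{\max}^2$.

Harmonic systems thus remain easy when jitter is added. A second easy class of jitter-free systems consists of those with few distinct periods; see Baruah, Ekberg and Singh [5] for the parameterized view. Tasks of equal period can be merged, which leaves an integer program with $k+1$ variables for Lenstra's algorithm [20]. With jitter the tasks cannot be merged. Trying one jitter value per period leads to $O(n^k)$ integer programs.

Gokaj and Künnemann [17] reduce to $k$-SUM every problem that asks for $k$ list elements satisfying a fixed linear formula. This is the closest predecessor of our algorithm. Our problem has additional integer variables whose coefficients are part of the input, and we need lattice reduction to remove them.

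The exponent of $k$-SUM is itself unknown. Alman and Vassilevska Williams [2] recently solved 3SUM in truly subquadratic time, Chan et al. [7] beat meet-in-the-middle for all odd $k$, and randomized time $O(n^{1.921})$ is now known for integer 3SUM [24]. Since our reductions run in both directions, such improvements carry over to response times.

| RTC with jitter | harmonic periods | $k$ distinct periods, $k\ge2$ fixed | arbitrary periods, total utilization $\le1$ |
|---|---|---|---|
| upper bound | $O(n^2\log p_{\max})$ [8] | polylogarithmically many $k$-SUM calls * | $O(np_{\max}^2)$ [8] |
| lower bound | | as hard as $k$-SUM * | no $p_{\max}^{2-\varepsilon}n^{O(1)}$ under SETH * |

*Table 1. Results marked * are proved here.*

**Our Contribution.**

(a) We give gadgets in which the jitters of tasks with a common period store an arbitrary list of numbers (Section 2).

(b) **Few periods.** We reduce $k$-SUM to RTC, Mixing Set and EDF feasibility with $k$ periods (Section 3.1), and we reduce all three problems back to $k$-SUM (Section 3.2).

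(c) **Arbitrary periods.** We show that, with jitter, the quadratic dependence on $p_{\max}$ is optimal under SETH (Section 4).

**RTC for Task Systems with Few Periods.** Let $\Delta\ge\max\{2,n\}$ bound the absolute values of the input numbers. For Mixing Set, "period" means capacity.

**Theorem 1.** *Fix $k\ge2$ and a rational $\varepsilon\in(0,1]$.*

*(a) RTC, Mixing Set and EDF feasibility with at most $k$ distinct periods can be solved with $O(\log^{k+4}\Delta)$ calls to $k$-SUM and additional time $n\log^{O(1)}\Delta$. Each call has at most $n$ numbers per set, of absolute value $\Delta^{O(1)}$.*

*(b) Conversely, $k$-SUM reduces in time $O(n\log n)$ to one instance of any of these problems, with $O(n)$ tasks or rows, $k$ distinct periods and numbers of absolute value $\Delta^{O(1)}$.*

*In (b), the RTC instance has implicit deadlines, RM priorities, $U\le\varepsilon$ and $\eta_i\le\varepsilon p_i$ for all $i$. Its first $n-1$ tasks are schedulable, and $\tau_n$ is schedulable exactly if the $k$-SUM instance has a solution. The EDF instance has total utilization at most $\varepsilon$.*

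For polynomially bounded numbers, the four problems therefore have the same optimal exponent of $n$.

**RTC for Task Systems with Arbitrary Periods.**

**Theorem 2.** *Let $\varepsilon\in(0,1]$. Suppose that one of the following problems can be solved in time $p_{\max}^{2-\varepsilon}n^{O(1)}$:*

*(a) RTC with jitter, implicit deadlines, RM priorities and total utilization at most $1$;*

*(b) EDF feasibility with total utilization at most $1-1/p_{\max}$.*

*Then satisfiability of CNF formulas with $N$ variables and polynomially many clauses of any width can be decided in time $O(2^{(1-\varepsilon/3)N})$. In particular, SETH fails.*

Both problems can be solved by checking $O(p_{\max}^2)$ values of $t$ [6, 8], so the exponent is tight. Under SETH, the factor $S$ in the bound of [8] cannot be replaced by $S^{1-\varepsilon}$ either. Part (a) concerns values of $r_n$ beyond $p_n$. This is unavoidable, because $r_n\le p_n$ can be decided in time $O(np_{\max})$.

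**Notation.** We write $[M]=\{1,\dots,M\}$, and $z\bmod q$ lies in $\{0,\dots,q-1\}$. Running times count arithmetic operations on numbers of $O(\log\Delta)$ bits. Hidden constants, including those in exponents, may depend on parameters that we call fixed. All reductions are deterministic.

## 2 Preliminaries

We build our hard instances as mixing sets and then translate them into task systems.

### 2.1 From Mixing Set to Task Systems

A *step* is a triple $(c,e,p)$ of integers with weight $c\ge1$, period $p$ and position $0\le e<p$. Its *gain* at $s$ is $c(\lfloor(s-e)/p\rfloor+1)$, and its utilization is $c/p$. For a family of steps, let $G(s)$ be the total gain and put
$$f(s)=s-G(s).$$
This is (1) with $w_0=1$, weights $c$, capacities $p$ and right-hand sides $e-p$.

The next lemma is the duality of [8] in the form that we need.

**Lemma 3.** *Let $(c_i,e_i,p_i)$, $i<n$, be steps of utilization $U<1$, and let $T\ge0$ and $\theta$ be integers. Put*
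$$
\eta_i=(e_i-T)\bmod p_i,\qquad \omega=\sum_{i<n}c_i\Big(\Big\lceil\frac{T-e_i}{p_i}\Big\rceil+1\Big),\qquad c_n=T-\omega-\theta .
$$
*If $c_n\ge1$, then $r_n\le T$ holds exactly if $f(s)\le\theta$ for some $s\in\mathbb Z_{\ge0}$.*

*Proof.* We have $T+\eta_i=e_i+p_i\lceil(T-e_i)/p_i\rceil$. Hence
$$
\Big\lceil\frac{T-s+\eta_i}{p_i}\Big\rceil=\Big\lceil\frac{T-e_i}{p_i}\Big\rceil-\Big\lfloor\frac{s-e_i}{p_i}\Big\rfloor ,
$$
which gives $W(T-s)=\omega-G(s)$. For $t=T-s$ it follows that $t-c_n-W(t)=\theta-f(s)$. A negative $t$ never satisfies $t\ge c_n+W(t)$, because then $c_n+W(t)\ge1+Ut>t$. ∎

### 2.2 Lists, Tests and Chains

A *list* is specified by a nonempty set $A\subseteq\{0,\dots,q-1\}$ and four positive integers: a unit $u$, the modulus $q$, a slope $v$ and a bonus $\beta$. For each $a\in A$ it has one step with period $uq$ and position $ua$. The weight of this step is

- $va+\beta$ if $a=\min A$, and
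- $v(a-a')$ otherwise, where $a'$ is the predecessor of $a$ in $A$.

The total weight is $C=v\max A+\beta$.

**Lemma 4.** *With $z=\lfloor s/u\rfloor$, the gain of the list is*
$$
C\lfloor z/q\rfloor+v\,(z\bmod q)+\beta-\pi(z\bmod q),
$$
*where the penalty $\pi$ is non-negative and vanishes exactly on $A$.*

*Proof.* Let $\rho=z\bmod q$. The step for $a$ is counted $\lfloor z/q\rfloor+1$ times if $a\le\rho$, and $\lfloor z/q\rfloor$ times otherwise. If $\rho<\min A$, the formula holds with $\pi(\rho)=v\rho+\beta>0$. Otherwise let $a$ be the largest element of $A$ with $a\le\rho$. The weights up to $a$ sum to $va+\beta$, so $\pi(\rho)=v(\rho-a)$. ∎

We use lists in two ways. Choose an integer scale $H\ge2$ and write
$$x=\lfloor s/H\rfloor .$$

A *test* for $A$ modulo $q$ is the list with unit $H$, slope $1$ and bonus $\beta=q-\max A$. Its total weight is $q$ and its utilization is $1/H$. By Lemma 4, its gain is
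$$
x+\beta-\pi(x\bmod q). \tag{2}
$$

A *chain* is specified by a base $Q$, nonempty sets $A_1,\dots,A_g\subseteq[Q-2]$ and an integer $1\le v_0<H$. Its *level* $j\in[g]$ is the list for $A_j$ with unit $HQ^{j-1}$, modulus $Q$, slope $v_{j-1}$ and bonus $1$. Its total weight $C_j$ and the next slope are
$$
C_j=v_{j-1}\max A_j+1,\qquad v_j=Qv_{j-1}-C_j .
$$
By induction, $1\le v_j<HQ^j$. Let $x_1,\dots,x_g$ be the $g$ lowest digits of $x$ in base $Q$, starting with the least significant one.

**Lemma 5.** *The chain has utilization $v_0/H-v_g/(HQ^g)$ and gain*
$$
v_0x-v_g\lfloor x/Q^g\rfloor+g-\sum_{j\le g}\pi_j(x_j), \tag{3}
$$
*where $\pi_j\ge0$ vanishes exactly on $A_j$.*

*Proof.* Let $y_j=\lfloor x/Q^j\rfloor$, so that $y_{j-1}=Qy_j+x_j$. By Lemma 4, level $j$ has gain
$$
C_jy_j+v_{j-1}x_j+1-\pi_j(x_j)=v_{j-1}y_{j-1}-v_jy_j+1-\pi_j(x_j).
$$
Its utilization is $v_{j-1}/(HQ^{j-1})-v_j/(HQ^j)$. Both sums telescope. ∎

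In tests and levels the slope is at most the unit. Each of their steps therefore satisfies
$$
c\le e+\beta, \tag{4}
$$
where $\beta$ is the bonus of its list.

## 3 Few Distinct Periods

### 3.1 A Karp Reduction from k-SUM

A chain chooses $k-1$ numbers as the digits of $x$. A test modulo $Q-1$ then reads their sum, as in casting out nines.

*Proof of Theorem 1(b).* Put $g=k-1$. After negating the last set and translating the sets, we may assume that $A_1,\dots,A_k\subseteq[M]$ are nonempty, $M=O(\Delta)$, and that we seek $a_j\in A_j$ with
$$a_1+\dots+a_g=a_k.$$

**Mixing Set.** Let
$$H=\lceil12k/\varepsilon\rceil,\qquad q=HM,\qquad Q=q+1 .$$
Take the test for $A_k$ modulo $q$, and call its bonus $\beta$. Add the chain for $A_1,\dots,A_g$ with base $Q$ and $v_0=H-1$. The $k$ periods are
$$H(Q-1),\ HQ,\ HQ^2,\ \dots,\ HQ^g .$$
With $\theta=-(\beta+g)$, equations (2) and (3) give
$$
f(s)-\theta=(s-Hx)+v_g\lfloor x/Q^g\rfloor+\sum_{j\le g}\pi_j(x_j)+\pi(x\bmod q).
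$$
For $s\ge0$ every term is non-negative. Thus $f(s)\le\theta$ holds exactly if $s=Hx$, $x<Q^g$, $x_j\in A_j$ for all $j\le g$, and $x\bmod q\in A_k$.

Since $Q\equiv1\pmod q$ and $gM<q$, an integer $x<Q^g$ with digits $x_j\in A_j$ satisfies $x\bmod q=x_1+\dots+x_g$. Hence $\min_{s\ge0}f(s)\le\theta$ exactly if the $k$-SUM instance has a solution.

The test has utilization $1/H$, and each level has utilization at most $(M+1)/Q\le2/H$. Therefore
$$U\le2k/H\le\varepsilon/6 .$$

**Response times.** Sort the steps by period and apply Lemma 3 with $T=H(Q-1)Q^{g-1}$. Put $p_n=HQ^g$ and $\eta_n=HQ^{g-1}$, and make all deadlines implicit. The priorities are RM, and $d_n-\eta_n=T$.

The number $T$ is a multiple of every period except $HQ^g$. So $\eta_i=e_i+HQ^{g-1}$ on level $g$, and $\eta_i=e_i$ for all other steps. In every case, including $i=n$, we get $\eta_i/p_i\le2/H\le\varepsilon/2$.

The bonuses are part of the weights, so $\omega\ge\sum_{i<n}c_i\ge\beta+g$. From $p_n\le2T$ we also get
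$$\omega\le U(T+2p_n)\le5UT\le T.$$
Thus $c_n=T-\omega+\beta+g$ satisfies $1\le c_n\le T=d_n-\eta_n$. By Lemma 3, $\tau_n$ is schedulable exactly if the $k$-SUM instance has a solution.

For $i<n$, let $t=p_i-\eta_i\in[p_i/2,p_i]$. Then
$$
c_i+\sum_{l<i}c_l\Big\lceil\frac{t+\eta_l}{p_l}\Big\rceil\le\sum_{l\le i}\frac{c_l}{p_l}(t+2p_l)\le3Up_i\le t .
$$
Hence $\eta_i\le d_i-c_i$, and $\tau_i$ is schedulable.

**EDF.** Put $\delta=\beta+g-1$. Turn each step $(c,e,p)$ into a jitter-free task with execution time $c$, deadline $e+\delta$ and period $p$. All bonuses are at most $\delta$, so (4) gives $c\le e+\delta$. Moreover $e\le p/H$ and $\delta\le2q\le2p/H$, so $e+\delta\le p$.

We have $\operatorname{dbf}(t)=0$ for $0\le t<\delta$. For $t=s+\delta$ with $s\ge0$,
$$t-\operatorname{dbf}(t)=f(s)+\delta=f(s)-\theta-1 .$$
So the system is infeasible exactly if the $k$-SUM instance has a solution.

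After sorting, each construction takes $O(n)$ operations. ∎

### 3.2 A Turing Reduction to k-SUM

Once one residue has been chosen for each period, Mixing Set becomes an integer program in fixed dimension. Its matrix does not depend on the choice, and its right-hand side is a sum of $k$ chosen vectors. The next lemma handles all choices at once.

We cover the non-negative orthant by boxes that are small compared with their distance to the boundary, following an idea of Eisenbrand, Hähnle and Niemeier [11]. For each box an approximate test suffices. We obtain one by rounding coordinates in a reduced basis, as in Babai's method [4].

We use two properties of an LLL-reduced basis $\mathbf b_1,\dots,\mathbf b_r$ of a rational lattice $\Lambda$, which can be computed in polynomial time [19]:

- $\prod_i\|\mathbf b_i\|_2\le2^{r(r-1)/4}\det\Lambda$;
- $\|\mathbf b_i\|_2\le2^{(r-1)/2}\max_j\|\mathbf x_j\|_2$ for all $i$ and all linearly independent $\mathbf x_1,\dots,\mathbf x_r\in\Lambda$.

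**Lemma 6.** *Fix $k$ and $m$. Let $B\in\mathbb Z^{m\times r}$ have linearly independent columns, and let $V_1,\dots,V_k\subseteq\mathbb Z^m$ have at most $n$ elements each. Suppose all entries have absolute value at most $\Delta$, and put*
$$Y=V_1+\dots+V_k+B\mathbb Z^r .$$
*In time $n\log^{O(1)}\Delta$ one can construct $O(\log^m\Delta)$ instances of $k$-SUM, with at most $n$ numbers of absolute value $O(\Delta^m)$ per set, such that:*

*(i) if $Y$ meets $[0,\Delta]^m$, then some instance has a solution;*

*(ii) if some instance has a solution, then $Y$ contains a non-negative vector.*

*Proof.* Define the constants $\alpha=m2^{m^2}$, $\kappa=2km$ and $\Gamma=2\kappa\alpha$.

**Centers.** Truncate each integer in $[0,\Delta]$ to its $\lceil\log_2\Gamma\rceil+1$ leading binary digits, setting the others to zero. This gives a set $Z$ of $O(\log\Delta)$ numbers, and the truncation $u$ of $y$ satisfies $0\le y-u\le u/\Gamma$.

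We treat each center $\mathbf u\in Z^m$ separately. Let $D$ be the diagonal matrix with entries $1/(u_i+1)$.

**Coordinates.** Compute an LLL-reduced basis $\mathbf b_1,\dots,\mathbf b_r$ of $DB\mathbb Z^r$. Add an orthogonal rational basis $\mathbf b_{r+1},\dots,\mathbf b_m$ of the orthogonal complement, scaled so that $\|\mathbf b_i\|_\infty=1$ for $i>r$. Then
$$\prod_{i\le m}\|\mathbf b_i\|_2\le2^{m^2}|\det(\mathbf b_1,\dots,\mathbf b_m)|.$$
Write $\mathbf x=\sum_i\lambda_i(\mathbf x)\mathbf b_i$ for $\mathbf x\in\mathbb R^m$. Cramer's rule and Hadamard's inequality give $|\lambda_i(\mathbf x)|\,\|\mathbf b_i\|_2\le2^{m^2}\|\mathbf x\|_2$, and hence
$$
|\lambda_i(\mathbf x)|\,\|\mathbf b_i\|_\infty\le\alpha\|\mathbf x\|_\infty . \tag{5}
$$

**Rounding.** Put $N_i=\lceil\kappa\|\mathbf b_i\|_\infty\rceil$ and $h_i(\mathbf v)=\lfloor N_i\lambda_i(D\mathbf v)\rfloor$. Consider a tuple $\mathbf v_1\in V_1-\mathbf u$, $\mathbf v_2\in V_2,\dots,\mathbf v_k\in V_k$ and integers $z_1,\dots,z_r$. Set $z_i=0$ for $i>r$, and define
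$$
\sigma_i=\sum_{j\le k}h_i(\mathbf v_j)+N_iz_i,\qquad \mathbf x=\sum_{j\le k}D\mathbf v_j+\sum_{i\le r}z_i\mathbf b_i .
$$
The vectors $\mathbf x$ that arise are exactly the vectors $D(\mathbf y-\mathbf u)$ with $\mathbf y\in Y$. They satisfy
$$
0\le N_i\lambda_i(\mathbf x)-\sigma_i<k. \tag{6}
$$
Call the tuple *accepted* if some choice of $z_1,\dots,z_r$ gives $-k\le\sigma_i\le1$ for all $i\le m$.

Suppose that a tuple is accepted. By (6) we have $|N_i\lambda_i(\mathbf x)|<k+1$, so
$$\|\mathbf x\|_\infty\le\sum_i|\lambda_i(\mathbf x)|\,\|\mathbf b_i\|_\infty<m(k+1)/\kappa\le1.$$
The corresponding $\mathbf y\in Y$ has $|y_i-u_i|<u_i+1$ for all $i$. It is integral, so it is non-negative.

Conversely, let $\mathbf y\in Y\cap[0,\Delta]^m$ and let $\mathbf u$ be its coordinatewise truncation. Then $\mathbf x=D(\mathbf y-\mathbf u)$ has $\|\mathbf x\|_\infty\le1/\Gamma$. Take a tuple and integers $z_i$ that produce $\mathbf x$.

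- If $N_i>1$, then $N_i\le2\kappa\|\mathbf b_i\|_\infty$. So (5) gives $|N_i\lambda_i(\mathbf x)|\le1$, and (6) gives $-k\le\sigma_i\le1$.
- If $N_i=1$, then $i\le r$. We can change $z_i$ to make $\sigma_i=0$ without affecting the other sums.

Thus the tuple is accepted.

**The instances.** The second LLL property, applied to the columns of $DB$, gives $N_i=O(\Delta)$. For $i>r$, inequality (5) gives $|h_i(\mathbf v)|=O(\Delta)$. For $i\le r$, replace $h_i$ by $h_i\bmod N_i$. This does not change acceptance, and now only $-k\le z_i\le1$ can witness it.

A tuple is therefore accepted exactly if $\sum_j(h_1(\mathbf v_j),\dots,h_m(\mathbf v_j))$ is one of $O(1)$ explicit target vectors. All entries are $O(\Delta)$. For each target, subtract it from the vectors of the first set and read all vectors as numbers in a sufficiently large base $O(\Delta)$, as in [1]. This gives $O(1)$ instances of $k$-SUM per center, in time $O(n)+\log^{O(1)}\Delta$. ∎

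**Lemma 7.** *Fix $k$. Let $f$ be as in (1) with at most $k$ distinct capacities, and let $T$ and $\theta$ be input integers. Whether some integer $s\in[0,T]$ has $f(s)\le\theta$ can be decided with $O(\log^{k+3}\Delta)$ calls to $k$-SUM as in Theorem 1(a), and additional time $n\log^{O(1)}\Delta$.*

*Proof.* By adding rows of weight zero, we may assume that there are exactly $k$ capacities $q_1,\dots,q_k$. Define
$$
F_j(s)=\sum_{i:\,a_i=q_j}w_i\Big\lceil\frac{b_i-s}{q_j}\Big\rceil,\qquad C_j=\sum_{i:\,a_i=q_j}w_i,\qquad E_j=\{b_i\bmod q_j\mid a_i=q_j\}.
$$
Sorting and prefix sums give all values $F_j(e)$ with $e\in E_j$ in time $O(n\log n)$.

The function $F_j$ is non-increasing and satisfies $F_j(s+q_j)=F_j(s)-C_j$. Also $F_j(s)=F_j(s-1)$ unless $s\bmod q_j\in E_j$. Hence
$$
F_j(s)=\min\{F_j(e)-C_jz\mid e\in E_j,\ z\in\mathbb Z,\ e+q_jz\le s\},
$$
and the largest admissible value of $e+q_jz$ attains the minimum.

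So the answer is yes exactly if there are $e_j\in E_j$ and integers $s,z_1,\dots,z_k$ for which the following $k+3$ numbers are non-negative:
$$
s-e_j-q_jz_j\ \ (j\le k),\qquad s,\qquad T-s,\qquad \theta-w_0s-\sum_{j\le k}\big(F_j(e_j)-C_jz_j\big).
$$
If the answer is yes, the largest admissible values $e_j+q_jz_j$ make all these numbers at most $\Delta^{O(1)}$.

The vector of these numbers has the form $\mathbf v_1+\dots+\mathbf v_k+B(s,z_1,\dots,z_k)^{\mathsf T}$, where $\mathbf v_j$ depends only on $e_j$ and the constants are put into $\mathbf v_1$. The first $k+1$ rows of $B$ form a nonsingular matrix. Apply Lemma 6 with $m=k+3$ and a suitable power of $\Delta$. ∎

*Proof of Theorem 1(a).* Let $L\le\Delta^k$ be the least common multiple of the periods.

A Mixing Set instance satisfies $f(s+L)-f(s)=L(w_0-\sum_iw_i/a_i)$. If this is negative, the instance is unbounded. Otherwise there is an optimum in $[0,L]$. Using Lemma 7, binary search on $\theta$ finds its value, and binary search on $T$ finds an optimal $s$.

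For EDF, the function $s-\operatorname{dbf}(s)$ is of the form (1) with $b_i=d_i-p_i$. The system is feasible exactly if this instance is bounded with a non-negative optimum.

For RTC, $r_n\le T$ holds exactly if some integer $s\in[0,T]$ satisfies
$$s+\sum_{i<n}c_i\Big\lceil\frac{T+\eta_i-s}{p_i}\Big\rceil\le T-c_n .$$
We have $W(t)\le Ut+2\sum_{i<n}c_i$ and $1-U\ge1/L$, so $r_n\le2L\sum_{i\le n}c_i=\Delta^{O(1)}$. Binary search on $T$ finds $r_n$.

In each case we use Lemma 7 $O(\log\Delta)$ times, on numbers of absolute value $\Delta^{O(1)}$. ∎

**Corollary 8.** *The following hold for RTC, Mixing Set and EDF feasibility with $k$ distinct periods.*

1. *For fixed $k$, they can be solved in time $n^{\lceil k/2\rceil}\log^{O(1)}\Delta$.*
2. *For $k=3$ and $\Delta=n^{O(1)}$, they can be solved in randomized time $n^{1.921}\log^{O(1)}n$.*
3. *They are not fixed-parameter tractable in $k$ unless FPT = W[1]. Under ETH, instances of encoding length $\ell$ cannot be solved in time $\ell^{o(k)}$.*

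*Proof.* For the first two claims, combine Theorem 1(a) with meet-in-the-middle or with [24], repeating randomized calls to reduce the error. The construction of Section 3.1 takes polynomial time even if $k$ is part of the input. So the last claim follows from [1, 10, 21]. ∎

## 4 Arbitrary Periods

To prove Theorem 2, we must encode a search over $X$ candidates with periods of size about $\sqrt X$. A chain whose largest period is $HP$, with $P\approx\sqrt X$, leaves the term $v_g\lfloor x/P\rfloor$ in the objective. This term excludes every $x\ge P$. We cancel it with a single step of period $H(P+1)$. The difference
$$\lfloor x/P\rfloor-\lfloor x/(P+1)\rfloor$$
vanishes for a constant fraction of all $x<P^2$, while a fraction of order $1/P$ of the processor remains unused. That is enough room for $\tau_n$.

### 4.1 Searching a Quadratic Range

A *sieve instance* consists of moduli $q_1,\dots,q_J$ with $J\ge1$ and nonempty sets $R_l\subseteq\{0,\dots,q_l-1\}$. A solution is an integer whose residue modulo $q_l$ lies in $R_l$ for every $l$. Put $\mu=\sum_lq_l$.

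**Lemma 9.** *Fix $g\ge1$. Given a sieve instance and an integer $X\ge\max\{\mu^2,\operatorname{lcm}_lq_l\}$, one can construct $4^g$ RTC instances as in Theorem 2(a), a bound $T$, and $4^g$ EDF instances as in Theorem 2(b), such that the following are equivalent:*

- *the sieve instance has a solution;*
- *one of the RTC instances has $r_n\le T$;*
- *one of the EDF instances is infeasible.*

*All instances have $O(\mu+X^{1/(2g)})$ tasks and $p_{\max}=O(\mu\sqrt X)$. The construction takes time $(\mu+X^{1/(2g)})\log^{O(1)}(2X)$.*

*Proof.* Let $Q\ge8$ be the least multiple of $4$ with $Q^{2g}\ge4X$. Put
$$P=Q^g=O(\sqrt X),\qquad H=4^{g+1}\mu\ge4(\mu+g).$$
We build one family of steps for each of the $4^g$ shifts
$$o=\sum_{j\le g}\iota_j\,\frac Q4\,Q^{j-1},\qquad \iota\in\{-1,0,1,2\}^g .$$

**The steps.** The family has three parts:

1. for each $l$, the test for $(R_l-o)\bmod q_l$ modulo $q_l$;
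2. the chain with base $Q$, sets $A_1=\dots=A_g=\{Q/4,\dots,Q/2\}$ and $v_0=H-J$;
3. the *compensating step* $(v_g,\,0,\,H(P+1))$.

Let $\beta\le\mu$ be the sum of the bonuses of the tests, and put $\theta=-(\beta+g+v_g)$. Let $\Pi(x)$ be the sum of all penalties of tests and levels. By (2) and (3),
$$
f(s)-\theta=(s-Hx)+v_g\Big(\Big\lfloor\frac xP\Big\rfloor-\Big\lfloor\frac x{P+1}\Big\rfloor\Big)+\Pi(x). \tag{7}
$$
For $s\ge0$ all three terms are non-negative. So $f(s)\le\theta$ implies $\Pi(x)=0$, and then $x+o$ solves the sieve instance.

Conversely, a solvable instance has a solution in $[0,X)$. Write it as $aP+b$ with $0\le b<P$. Then $a<P/4$. For a suitable shift $o$, the number $b'=b-o$ lies in $[0,P)$ and has all its $g$ digits in $[Q/4,Q/2)$. In particular $b'\ge P/4>a$. For
$$x=aP+b'=a(P+1)+(b'-a),$$
both floors in (7) equal $a$, and $\Pi(x)=0$. Hence $f(Hx)=\theta$.

**Utilization.** Since $\max A_j=Q/2$, we have
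$$v_j=v_{j-1}Q/2-1\ge v_{j-1}Q/4,\qquad C_j=v_j+2 .$$
As $v_0\ge H/2$, this gives $v_g\ge HP/(2\cdot4^g)$. By Lemma 5, the utilization $U$ of the steps satisfies
$$
1-U=\frac{v_g}{HP}-\frac{v_g}{H(P+1)}\ge\frac1{2\cdot4^g(P+1)} . \tag{8}
$$

**The last task.** We need a bound $T$ for which Lemma 3 produces a small $c_n$. Let $b_0=1+Q+\dots+Q^{g-1}$ and
$$
\xi=(P+1)(P+b_0)=P(P+b_0+1)+b_0,\qquad T=H\xi .
$$
The $g$ lowest digits of $\xi$ all equal $1$. With $y_j=\lfloor\xi/Q^j\rfloor$ we thus have $y_{j-1}=Qy_j+1$ and $y_g=\xi/(P+1)+1$. We compute the contributions to $\omega$.

- Test $l$ has total weight $q_l$, and each of its steps is counted between $\xi/q_l$ and $\xi/q_l+2$ times. Together the tests contribute $J\xi+\zeta$ with $0\le\zeta\le2\mu$.
- A step $(c,e,p)$ of level $j$ has $T\bmod p<2HQ^{j-1}\le e$, so $\lceil(T-e)/p\rceil=y_j$. The level contributes
$$C_j(y_j+1)=v_{j-1}(y_{j-1}-1)-v_j(y_j-1)+2 .$$
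The chain therefore contributes $v_0(\xi-1)-v_g(y_g-1)+2g$.
- The compensating step contributes $v_gy_g$.

Summing gives $\omega=T-v_0+v_g+2g+\zeta$. Hence
$$c_n=T-\omega-\theta=v_0+\beta-g-\zeta .$$
It follows that $1\le H-3\mu-g\le c_n\le2H$. So Lemma 3 applies, and the first two statements are equivalent.

Set $p_n=4^{g+1}H(P+1)$ and $\eta_n=0$. By (8), the total utilization is at most $1$. Since $q_l\le\mu\le P$, the period $p_n=O(\mu\sqrt X)$ is the largest one. Sort the other tasks by period and make all deadlines implicit.

It remains to check $\eta_i\le p_i-c_i$ for $i<n$.

- In a test, $\eta_i$ and $p_i$ are multiples of $H$ with $\eta_i<p_i$, and $c_i\le\mu\le H$.
- On level $j$, we have $\eta_i\le e_i\le p_i/2$. Also $c_i\le C_j\le p_i/2$, because $v_{j-1}<HQ^{j-1}$.
- The compensating task has jitter $0$ and execution time $v_g<HP$.

**EDF.** Put $\delta=\beta+g-1<H$. Give each step $(c,e,p)$ of a test or level the deadline $e+\delta$. By (4) and $e\le p-H$, it lies between $c$ and $p$. Give the compensating step an implicit deadline. The largest period is $H(P+1)$, so by (8) the total utilization is at most $1-1/p_{\max}$.

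There is no demand for $t<\delta$. For $t=s+\delta$ with $s\ge0$,
$$
t-\operatorname{dbf}(t)+1=(s-Hx)+v_g\Big(\Big\lfloor\frac xP\Big\rfloor-\Big\lfloor\frac{s+\delta}{H(P+1)}\Big\rfloor\Big)+\Pi(x).
$$
The second floor is at most $\lfloor(x+1)/(P+1)\rfloor\le\lfloor x/P\rfloor$, so all three terms are again non-negative. Infeasibility thus forces $\Pi(x)=0$ for some $x$, which yields a solution of the sieve instance. For $s=Hx$ the right-hand side equals that of (7). Hence a solution makes one of the EDF instances infeasible.

Each instance has at most $\mu+g(Q/4+1)+2$ tasks, and their parameters are given explicitly. ∎

### 4.2 A Reduction from Satisfiability

We first shorten the clauses by Schuler's branching [22]. We then encode assignments by the Chinese remainder theorem, a device that goes back to Stockmeyer and Meyer [23]. Ekberg and Yi [14] also encode residue classes by tasks of equal period.

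*Proof of Theorem 2.* Suppose that the algorithm takes time $O(p_{\max}^{2-\varepsilon}n^\gamma)$ with $\gamma\ge1$, and fix $g=\lceil4\gamma/\varepsilon\rceil$. Consider a formula with $N$ variables and $m=N^{O(1)}$ clauses, where $N$ is large. We may assume that no clause contains a variable twice.

**Short clauses.** Put $w=\lceil N^{1/3}\rceil$. While some clause has more than $w$ literals, branch into two cases: replace the clause by its first $w$ literals, or set these $w$ literals to false. The formula is satisfiable exactly if one of the two new formulas is.

On each path the first case occurs at most $m$ times. So at most $\binom{m+r}{r}\le(m+1)^r$ leaves use the second case exactly $r$ times. Such a leaf has $N'=N-rw$ variables and clauses of width at most $w$. Leaves with an empty clause or without clauses are decided directly.

**A sieve instance for each leaf.** Split the $N'$ variables into $\lceil N'/b\rceil$ blocks of at most $b=\lceil\sqrt N\rceil$ variables. Assign distinct primes from $[2^b,2^{b+1}]$ to the blocks. For large $N$ there are enough of them, and they can be found in time $2^{O(\sqrt N)}$. A residue modulo such a prime encodes an assignment to its block by its lowest bits. Every assignment has an encoding.

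For clause $l$, let $q_l$ be the product of the primes of the blocks that it meets. Let $R_l$ consist of the residues modulo $q_l$ that encode an assignment satisfying the clause. By the Chinese remainder theorem, the sieve instance is solvable exactly if the leaf is satisfiable. Moreover,
$$\mu\le m2^{(b+1)w}=2^{o(N)},\qquad \operatorname{lcm}_lq_l\le2^{N'+O(\sqrt N)} .$$
So Lemma 9 applies with $X=2^{N'+o(N)}$.

**Running time.** Including the construction, the leaf is decided in time
$$
2^{o(N)}X^{1-\varepsilon/2+\gamma/(2g)}\le2^{(1-3\varepsilon/8)N'+o(N)} .
$$
The $o(N)$ term is uniform over the leaves. Since $m+1=2^{o(w)}$, the total time is at most
$$
\sum_{r\ge0}(m+1)^r\,2^{(1-3\varepsilon/8)(N-rw)+o(N)}=2^{(1-3\varepsilon/8)N+o(N)}=O\big(2^{(1-\varepsilon/3)N}\big).\qquad∎
$$

## 5 Conclusion

Jitter affects two easy classes of task systems very differently. Harmonic systems remain solvable in near-quadratic time [8], while systems with $k$ distinct periods become as hard as $k$-SUM, and no harder up to polylogarithmic factors. For arbitrary periods and total utilization at most one, the exponent $2$ of $p_{\max}$ is optimal under SETH.

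Three questions remain. Theorem 2(a) relies on jitter, and we do not know whether it holds for jitter-free systems. Theorem 1(a) computes one response time, so testing a whole fixed-priority system this way costs another factor of $n$, which may be avoidable. Finally, the factor $\log^{k+4}\Delta$ matters for very long numbers. Can it be replaced by a function of $k$ times a fixed power of $\log\Delta$?

## References

[1] A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA 2014.

[2] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] N. Audsley, A. Burns, M. Richardson, K. Tindell, A. Wellings. Applying new scheduling theory to static priority pre-emptive scheduling. Software Engineering Journal 8, 1993.

[4] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica 6, 1986.

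[5] S. Baruah, P. Ekberg, A. Singh. Fixed-parameter analysis of preemptive uniprocessor scheduling problems. RTSS 2022.

[6] S. Baruah, A. Mok, L. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. RTSS 1990.

[7] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

[8] M. A. Deppert, K. Jansen. The power of duality: Response time analysis meets integer programming. arXiv:2210.02361, 2022.

[9] M. A. Deppert et al. Extending the Liu-Layland bound to release jitter. arXiv:2612.35888, 2026.

[10] R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoretical Computer Science 141, 1995.

[11] F. Eisenbrand, N. Hähnle, M. Niemeier. Covering cubes and the closest vector problem. SoCG 2011.

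[12] F. Eisenbrand, T. Rothvoß. Static-priority real-time scheduling: Response time computation is NP-hard. RTSS 2008.

[13] F. Eisenbrand, T. Rothvoß. New hardness results for Diophantine approximation. APPROX 2009.

[14] P. Ekberg, W. Yi. Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete. ECRTS 2015.

[15] P. Ekberg, W. Yi. Uniprocessor feasibility of sporadic tasks remains coNP-complete under bounded utilization. RTSS 2015.

[16] P. Ekberg, W. Yi. Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard. RTSS 2017.

[17] G. Gokaj, M. Künnemann. Completeness theorems for $k$-SUM and geometric friends: Deciding fragments of linear integer arithmetic. arXiv:2502.04581, 2025.

[18] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. Journal of Computer and System Sciences 62, 2001.

[19] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Mathematische Annalen 261, 1982.

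[20] H. W. Lenstra. Integer programming with a fixed number of variables. Mathematics of Operations Research 8, 1983.

[21] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.

[22] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. Journal of Algorithms 54, 2005.

[23] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[24] 3SUM in $O(n^{1.921})$ time via selected-entries subset convolution. arXiv:2612.10907, 2026.
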